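# Structural learning is optimal for mixed states at the sparse limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the capacity of a network of binary neurons that must hold, or move between, a fixed finite family of states in each of many independent groups of patterns. An example is the family formed by the views of an object and their OR mixed state. All states have firing rates of order $f$, self-couplings are excluded, and a vanishing fraction of errors is allowed. We let the network size diverge first and then let $f\to0$. For every linearly separable task of this kind, the capacity maximized over all couplings is $\alpha_c=1/(2Qf|\log f|)$ groups per neuron, where $Q$ is the value of an explicit quadratic program. A one-shot structural learning rule attains it. Conversely, in any network that works at load $\alpha$, almost every row of couplings has correlation at least $\sqrt{\alpha/\alpha_c}-o(1)$ with this rule, once a number of largest entries depending only on $f$ is deleted. We solve the program for three tasks. For $s$ independent views coexisting with their OR state, the optimal cross-correlation strength is $1/(1+\sqrt s)$, together with uniform inhibition. Views with pairwise overlap $r$ have $Q<r^{-2}$ for every $s$. Recognition of the OR state from any independent view in one step divides the capacity by $s$. With activity-controlled thresholds and a prescribed route through intermediate mixed states, the optimal factor tends to $5/4$ as the numbers of views and steps grow.

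## I. Introduction

An associative memory that has learned several patterns also responds to mixtures of them, and these mixed states can be put to work. Amari used them to form concepts [1]. Parga and Rolls used the mixture of all views of an object as a representation that does not depend on the view [2,3]. Their rule adds cross-correlation terms of strength $b$ between the views of one object. Following Kimoto and Okada [4], we call a rule that uses the structure inside a group of patterns *structural learning*.

Kimoto and Okada studied this rule for sparse patterns by signal-to-noise analyses [4], extending their work on the ordinary rule [5]. They found that the capacities of the views and of their OR mixed state both grow as $1/|f\log f|$. Increasing $b$ helps the OR state and harms the views, and the thresholds needed for the two drift apart as the load rises. Correlated patterns were later treated in Refs. [6,7]. Each of these studies evaluates a chosen rule, which leaves three questions. (1) How many objects can *any* network store together with their mixed states at one threshold? (2) Which learning rule is the right one, especially for correlated views? (3) How much capacity does transform-invariant recognition cost?

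For unstructured patterns, Gardner's replica calculation gives the optimal capacity $1/(2f|\log f|)$ at the sparse limit [8]. The covariance rule reaches the same value [9,10]. Replica calculations of optimal capacities also exist for structured data [11–13]. The closest is that of Battista and Monasson [13], who express the capacity for groups of correlated patterns at fixed $f$ as a Gaussian average of a quadratic program. Their optimized couplings greatly outperform the Hebbian rules they test. Hebbian learning is also reported to fall short by a factor of four in linear associative memories [14]. Rigorous results on storage with errors [15], sparse patterns [16] and mixed states [17] concern given learning rules.

We therefore optimize over all couplings for an arbitrary finite structure of states and transitions. We prove that structural learning attains the optimum at the sparse limit, and that every nearly optimal network is close to it. We then apply the formula to the three questions, with a restriction on the routes allowed in the third.

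## II. Model

We consider $N$ neurons with synchronous dynamics $x\mapsto F(x)$,

$$F(x)_i=\Theta\Big(\sum_{j\ne i}J_{ij}x_j-\theta_i\Big),$$

where $\Theta(u)=1$ for $u\ge0$ and $\Theta(u)=0$ otherwise. The couplings and thresholds may depend on the patterns in any way. We write $|x|$ for the number of nonzero entries of $x$.

There are $P=\alpha N$ groups. In group $\mu$, neuron $i$ has a *type* $\tau_i^\mu\in\mathcal T\cup\{0\}$, where $\mathcal T$ is a fixed finite set. The types are independent and identically distributed, and for $a\in\mathcal T$,

$$\Pr(\tau^\mu_i=a)=\pi_a,\qquad \pi_a/f\to p_a\in[0,\infty)\quad(f\to0).$$

A type with $p_a>0$ is called *principal*. A set $A\subset\mathcal T$ defines a state of each group,

$$x^\mu(A)_i=1[\tau_i^\mu\in A],\qquad \pi(A)=\sum_{a\in A}\pi_a,\qquad p(A)=\sum_{a\in A}p_a .$$

For a group of $s$ views $\eta^{\mu1},\dots,\eta^{\mu s}$, the type of a neuron is the set of views in which it fires. The $\nu$th view $V_\nu$ consists of the types containing $\nu$, and the OR state $O$ consists of all nonempty types. For *independent views* with firing rate $f$, the principal types are the singletons. Then $p(V_\nu)=1$ and $p(O)=s$.

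A *task* is a finite family $\mathcal S$ of sets with $p(A)>0$, together with a map $A\mapsto A'$ of $\mathcal S$ into itself. The network should send $x^\mu(A)$ to $x^\mu(A')$, so $A'=A$ asks for a memory. We assume that $p(A)=p(B)$ implies $\pi(A)=\pi(B)$ on $\mathcal S$. A network *performs the task with error $\epsilon$* if

$$\frac1P\sum_{\mu}\sum_{A\in\mathcal S}\big|F(x^\mu(A))-x^\mu(A')\big|\le\epsilon fN .$$

We treat two classes of thresholds. Each comes with a linear space $\mathcal V$ of functions on $\mathcal S$.

1. *Fixed thresholds.* Each $\theta_i$ is a number, and $\mathcal V$ consists of the functions $t(A)=\theta+g\,p(A)$.
2. *Controlled thresholds.* Each neuron has one threshold for each level $p(A)$ and uses that of the level nearest to $|x|/(fN)$. Here $\mathcal V$ consists of all functions of $p(A)$. Such activity control is in the spirit of Refs. [4,18].

We put $L=\log(1/f)$ and $P=\lfloor cN/(fL)\rfloor$, with $c>0$ fixed. A statement holds *at the sparse limit* if, for every sufficiently small $f$, its probability tends to 1 as $N\to\infty$. We call $c$ *attainable* if, for every $\epsilon>0$, some network performs the task with error $\epsilon$ at the sparse limit. The storage capacity is $\alpha_c=c_*/(fL)$, where $c_*$ is the supremum of the attainable values.

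Next, we define structural learning. Let $K$ be a real matrix indexed by $\mathcal T$, let $t\in\mathcal V$, and put $\xi_a(\tau)=1[\tau=a]-\pi_a$. The rule $(K,t)$ is

$$J_{ij}=\frac1{fN}\Big(\sum_\mu\Gamma(\tau_i^\mu,\tau_j^\mu)-g\Big),\qquad 
\Gamma(\tau,\tau')=\sum_{a,d}K_{ad}\,\xi_a(\tau)\xi_d(\tau').\tag{1}$$

With fixed thresholds, $t=\theta+gp$ and every neuron has threshold $\theta$. With controlled thresholds, $g=0$ and the threshold at level $p(A)$ is $t(A)$. Up to a factor $1-f$, the rule of Ref. [4] is the case

$$g=0,\qquad K_{SS'}=\sum_{\nu\in S,\,\nu'\in S'}B_{\nu\nu'},\qquad B_{\nu\nu'}=\delta_{\nu\nu'}+b(1-\delta_{\nu\nu'}).$$

Finally, put

$$\langle K,\tilde K\rangle=\sum_{a,d}p_ap_dK_{ad}\tilde K_{ad},\qquad h_a(A)=\sum_{d\in A}p_dK_{ad}.$$

A pair $(K,t)$ with $t\in\mathcal V$ is *feasible* if, for all $A\in\mathcal S$ and all principal $a$,

$$h_a(A)\ge t(A)\ \text{ if }a\in A',\qquad h_a(A)\le t(A)\ \text{ if }a\notin A',\tag{2}$$

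$$t(A)\ge\sqrt{p(A)}.\tag{3}$$

The task is *separable* if some pair satisfies all these inequalities strictly. The *cost* of the task is

$$Q=\min\{\|K\|^2:(K,t)\text{ is feasible}\}.\tag{4}$$

A large constant $K$, with $t$ the same multiple of $p$, is always feasible. The feasible matrices form a closed convex set that excludes 0. Hence $Q>0$, and the minimizer $K^*$ is unique on the principal types. We set its other entries to zero. Convexity gives

$$\langle K^*,K\rangle\ge Q\quad\text{for every feasible }K.\tag{5}$$

## III. Results

### A. Storage capacity and optimal couplings

**Theorem 1.** *In either threshold class, a separable task has capacity*

$$\alpha_c=\frac1{2Q\,f|\log f|}.$$

*More precisely:*

*(a) If $2cQ<1$, there are a rule $(K,t)$, with $K$ as close to $K^*$ as desired, and a number $\rho_0>0$ with the following property. For each $\rho\in(0,\rho_0]$, at the sparse limit, simultaneously for all $\mu$, $A$ and $x$,*

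$$|x-x^\mu(A)|\le\rho fN\ \Longrightarrow\ |F(x)-x^\mu(A')|\le\rho fN/2.\tag{6}$$

*(b) If $2cQ>1$, there is $\epsilon>0$ such that, at the sparse limit, no network performs the task with error $\epsilon$. This part does not need separability.*

By Eq. (6), the network corrects arbitrary small perturbations and follows the prescribed transitions for all time.

Let $J^*$ be the couplings (1) with $K=K^*$ and $g=0$. For any couplings $J$, let $\tilde J_i$ be the $i$th row with its $k=\lceil f^{-5}\rceil$ entries of largest modulus set to zero. Note that $k$ does not grow with $N$.

**Theorem 2.** *For every task and all $c,\eta>0$, there is $\epsilon>0$ such that the following holds at the sparse limit. In every network that performs the task with error $\epsilon$, all but $\eta N$ neurons satisfy*

$$\frac{\tilde J_i\cdot J_i^*}{\|\tilde J_i\|\,\|J_i^*\|}\ \ge\ \sqrt{2cQ}-\eta .\tag{7}$$

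For a separable task, $2cQ=\alpha/\alpha_c$. Thus, whatever algorithm produced it, a network operating near capacity has essentially the couplings of structural learning, up to the scale of each row. Some deletion is necessary, because a single huge negative coupling causes very few errors. Since a correlation is at most 1, Theorem 2 implies Theorem 1(b).

Below, $C$ denotes constants independent of $f$ and $N$, and $N$ is always large in terms of $f$.

### B. Signal-to-noise analysis of structural learning

In this section we prove Theorem 1(a). As in Newman's method [15], we use a union bound over sets of erroneous neurons. Here $o(1)$ refers to $f\to0$.

**Proposition 1.** *Suppose that $t\in\mathcal V$, that the inequalities (2) are strict, and that $t(A)>\sqrt{2c\|K\|^2p(A)}$ for all $A$. Then there is $\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$, the rule $(K,t)$ satisfies Eq. (6) at the sparse limit.*

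If $2cQ<1$, a convex combination of an optimal pair with a small multiple of a strictly feasible pair meets these conditions. So the proposition implies Theorem 1(a).

Fix a group $\mu$. The cross-talk matrix has zero diagonal and off-diagonal entries

$$W_{ij}=\frac1{fN}\sum_{\mu'\ne\mu}\Gamma(\tau_i^{\mu'},\tau_j^{\mu'}).$$

It is independent of group $\mu$. Put $n=\lceil\rho fN/8\rceil$.

**Lemma 1.** *Fix $\Lambda,M>0$, and let $\rho>0$ be fixed and sufficiently small in terms of them. For $m\le M$, $y>0$, and nonrandom $u,v\in\{0,\pm1\}^N$ with $|u|=n$ and $|v|\le mfN$,*

$$\Pr(u^{T}Wv\ge yn)\le\exp\Big\{-nL\Big[\Lambda y-\tfrac12c\Lambda^2\|K\|^2(m+\rho)-o(1)\Big]\Big\}.$$

*Proof.* The quantity $fN\,u^TWv$ is a sum of $P-1$ independent copies of

$$X=\sum_{i\ne j}u_iv_j\Gamma(\tau_i,\tau_j)=\sum_{a,d}K_{ad}U_aY_d-D,$$

where $U_a=\sum_iu_i\xi_a(\tau_i)$, $Y_d=\sum_jv_j\xi_d(\tau_j)$ and $D=\sum_iu_iv_i\Gamma(\tau_i,\tau_i)$.

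The kernel $\Gamma$ has mean zero in each argument, and $\mathbf E\Gamma^2=f^2(\|K\|^2+o(1))$ for independent arguments. Two terms of $X$ are uncorrelated unless they involve the same pair of neurons. Hence $\mathbf EX=0$ and

$$\mathbf EX^2\le(|u||v|+|u|^2)\,\mathbf E\Gamma^2\le f^3Nn(m+\rho)(\|K\|^2+o(1)).\tag{8}$$

Put $\lambda=\Lambda L/(fN)$. Rosenthal's inequality [19] gives $\|U_a\|_{12},\|Y_d\|_{12}\le Cf\sqrt N$. Since $\Gamma$ is bounded and $\mathbf E|\Gamma(\tau,\tau)|\le Cf$, it also gives $\|D\|_6\le Cf^2N$. Therefore $\|\lambda X\|_6\le CfL$.

We also need an exponential moment. For all real $z$,

$$\mathbf Ee^{z\xi_a}\le e^{Cz^2/L},$$

which is a weak form of the Kearns–Saul bound [20]. Indeed, for $|z|\le L/2$ the left side is at most $1+Cfz^2e^{|z|}\le1+C\sqrt f z^2$. For $|z|>L/2$ it is at most $e^{|z|}\le e^{2z^2/L}$. It follows that

$$\mathbf E\exp\frac{LU_a^2}{Cn}\le2,\qquad \mathbf E\exp\frac{LY_d^2}{CMfN}\le2 .$$

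Moreover,

$$\lambda|U_aY_d|\le\Lambda\sqrt{\rho M}\Big(\frac{LU_a^2}{n}+\frac{LY_d^2}{MfN}\Big).$$

For any constant $C_1$, independence gives $\mathbf Ee^{C_1\lambda|D|}\le e^{Cn\lambda f}\le2$. By Hölder's inequality, $\mathbf Ee^{2\lambda|X|}\le C$ when $\rho$ is small.

Taylor's formula and the Cauchy–Schwarz inequality now give

$$0\le\log\mathbf Ee^{\lambda X}\le\tfrac12\lambda^2\mathbf EX^2+C(fL)^3 .$$

Multiply by $P\le cN/(fL)$. By Eq. (8), the first term becomes at most $nL[\tfrac12c\Lambda^2\|K\|^2(m+\rho)+o(1)]$. The second becomes $O(f^2L^2N)=o(nL)$. Markov's inequality finishes the proof. ∎

*Proof of Proposition 1.* Choose $\delta>0$ such that, for all $A$ and all principal $a$,

$$|h_a(A)-t(A)|\ge4\delta,\qquad t(A)-2\delta>\sqrt{2c\|K\|^2p(A)} .$$

Except with exponentially small probability in $N$, group $\mu$ has $(p_a+o(1))fN$ neurons of each type $a\in\mathcal T$. Condition on such a group.

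Write $\bar x=x^\mu(A)$ and $x=\bar x+v$, with $|v|\le\rho fN$. Put $h_0(A)=0$. For small $\rho$, controlled thresholds select the level $p(A)$. In both threshold classes, the argument of $\Theta$ for a neuron $i$ of principal type $a$, or of type $a=0$, is

$$h_a(A)-t(A)+(W\bar x)_i+(Wv)_i+r_i,\qquad |r_i|\le C\rho+o(1)\le\delta .$$

The other neurons number $o(fN)$. Apart from them, a neuron with a wrong output belongs to one of three sets:

1. neurons of type 0 with $(W\bar x)_i\ge t(A)-2\delta$;
2. neurons of principal type with $|(W\bar x)_i|\ge2\delta$;
3. neurons with $|(Wv)_i|\ge\delta$.

If one of these sets has at least $n$ elements, choose $n$ of them and record the signs of their fields in a vector $u$. We apply Lemma 1 to each case.

For the first set, there are $e^{nL(1+o(1))}$ choices of $u$. Take $y=t(A)-2\delta$, $m=p(A)+\rho$ and $\Lambda=y/(c\|K\|^2p(A))$. As $\rho\to0$, the bracket in Lemma 1 tends to $y^2/(2c\|K\|^2p(A))$, which exceeds 1.

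For the second set, $u$ is supported on $O(fN)$ given neurons, so there are only $e^{o(nL)}$ choices. With $y=2\delta$ and the same formulas for $m$ and $\Lambda$, the bracket is positive for small $\rho$.

For the third set, there are at most $e^{10nL}$ pairs $(u,v)$. Take $y=\delta$, $m=\rho$ and $\Lambda=12/\delta$. The bracket exceeds 11 for small $\rho$.

Each union bound is exponentially small in $N$, so we may also sum over $\mu$ and $A$. The number of wrong outputs is then at most $3n+o(fN)\le\rho fN/2$. ∎

### C. Evaluation of arbitrary couplings

In this section we prove Theorem 2. The difficulty is that arbitrary couplings need not produce Gaussian fields. We condition on the types at the largest couplings and show that the remaining field must be Gaussian. We then average to obtain a feasible point of the program (4).

Fix a neuron $i$. Vectors below are indexed by $j\ne i$. Call group $\mu$ *marked* if $\tau_i^\mu\ne0$. The marks are independent of the inputs to neuron $i$. Put

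$$\chi_j=\sum_{\mu\text{ marked}}\ \sum_dK^*_{\tau_i^\mu d}\,\xi_d(\tau_j^\mu).$$

We call neuron $i$ *regular* if it has the following four properties.

**(R1)** For every set $H$ of $k$ other neurons, every assignment $\omega$ of types to $H$, and every $a\in\mathcal T\cup\{0\}$, the number of groups with $\tau_i^\mu=a$ and $\tau_H^\mu=\omega$ is $P\pi_a\Pr(\omega)(1\pm f)$. We call these groups the *class* $(a,\omega)$.

**(R2)** For every $d\in\mathcal T$ and every vector $w$,

$$\sum_{\mu\text{ marked}}\Big(\sum_jw_j\xi_d(\tau_j^\mu)\Big)^2\le2\pi_dN\|w\|^2 .$$

**(R3)** For all $A$, $w$ and $\theta$: if $w\cdot x^\mu(A)\ge\theta$ for at most $fP$ unmarked groups, then $\Pr(w\cdot x(A)\ge\theta)\le CfL^2$ for a fresh independent group.

**(R4)** $\|\chi\|^2=NPf^2(Q+o(1))$ and $\|fNJ_i^*-\chi\|^2\le CNPf^3$.

Each property holds at the sparse limit.

Property (R1) follows from Hoeffding's inequality, since there are only polynomially many sets $H$.

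For (R2), consider an $m\times N$ matrix with independent, identically distributed, bounded, centered entries of variance $\sigma^2$. If $m/N\to y$, its norm divided by $\sqrt N$ tends to $\sigma(1+\sqrt y)$ [21]. Here $\sigma^2\le\pi_d$ and $y=O(1/L)$.

For (R3), we use the relative Vapnik–Chervonenkis inequality [22]. For $M$ independent samples and a class of events with growth function $\Pi$, the true and empirical probabilities satisfy $q\le\hat q+\zeta\sqrt q$ for all events in the class, except with probability $4\Pi(2M)e^{-M\zeta^2/4}$. We have $P/2\le M\le P$. For half-spaces, $\Pi(2M)\le(2eM/N)^N\le e^{NL}$. Taking $\zeta^2=16NL/P$ gives $q\le2\hat q+\zeta^2\le CfL^2$.

For (R4), condition on the types of neuron $i$. The coordinates of $\chi$ are then independent and identically distributed, with second moment $Pf^2(Q+o(1))$. The same holds for

$$fNJ^*_{ij}-\chi_j=-\sum_{a,d}\pi_aK^*_{ad}\sum_\mu\xi_d(\tau_j^\mu),$$

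with second moment $O(Pf^3)$. For fixed $f$, the fourth moments are $O(P^2)$, so Chebyshev's inequality applies.

By Markov's inequality, all but a vanishing fraction of neurons are regular as $N\to\infty$. Also, with probability tending to 1, every $x^\mu(A)$ selects the level $p(A)$. Hence neuron $i$ uses a threshold $\theta(A)$ that is constant in the fixed class and a function of $p(A)$ in the controlled class.

Call a group *correct* for neuron $i$ if the output of that neuron is right for every $A\in\mathcal S$. In a network with error $\epsilon^2$, at most $\epsilon N$ neurons have more than $\epsilon fP$ incorrect groups. Theorem 2 therefore follows from the next statement.

**Proposition 2.** *If a regular neuron with couplings $w$ has at most $\epsilon fP$ incorrect groups, then the left side of Eq. (7) is at least $\sqrt{2cQ}-o(1)$. Here $o(1)\to0$ as $(\epsilon,f)\to(0,0)$, uniformly in the couplings and thresholds.*

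*Proof.* Put $\delta=\sqrt\epsilon+1/L$. Let $H$ index the $k$ entries of $w$ of largest modulus, and let $\tilde w$ be $w$ with those entries set to zero. Probabilities and expectations involving $\omega$ refer to the product law of the types on $H$.

*Step 1: conditioning on the large couplings.* Let $\Omega$ be the set of $\omega$ of positive probability for which a fraction at least $1-\sqrt\epsilon$ of the class $(a,\omega)$ is correct, both for $a=0$ and for every principal $a$. By (R1), $\Pr(\Omega^c)\le C\sqrt\epsilon$.

If $\tilde w$ were zero, correct groups in the classes $(0,\omega)$ and $(a,\omega)$, with principal $a\in A'$, would give the same field but different outputs. So $\tilde w\ne0$, and we rescale couplings and thresholds to make

$$2Lf\|\tilde w\|^2=1 .$$

Put $z_d^\mu=\sum_j\tilde w_j\xi_d(\tau_j^\mu)$. For a group with $\tau^\mu_H=\omega$,

$$w\cdot x^\mu(A)-\theta(A)=\sum_{d\in A}z_d^\mu-t^\omega(A),$$

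$$t^\omega(A)=\theta(A)-\pi(A)\sum_j\tilde w_j-\sum_{j\in H}w_j1[\omega_j\in A].\tag{9}$$

Property (R2) gives

$$\sum_{\mu\text{ marked}}(z_d^\mu)^2\le C\pi_dP.\tag{10}$$

For $\omega\in\Omega$ and principal $a$, let $Z^\omega_{ad}$ be the average of $z_d^\mu$ over the correct groups of the class $(a,\omega)$. Correctness implies

$$\sum_{d\in A}Z_{ad}^\omega\ge t^\omega(A)\ \text{ if }a\in A',\qquad \sum_{d\in A}Z_{ad}^\omega\le t^\omega(A)\ \text{ if }a\notin A'.\tag{11}$$

Jensen's inequality, (R1) and Eq. (10) imply

$$\mathbf E[1_\Omega(Z^\omega_{ad})^2]\le C\pi_d/f.\tag{12}$$

*Step 2: the remaining field is Gaussian.* For a fresh group, $z(A)=\sum_{d\in A}z_d$ is independent of $\omega$. It has mean zero and variance

$$\sigma_A^2=\frac{\pi(A)(1-\pi(A))}{2Lf}=\frac{p(A)+o(1)}{2L}.$$

The neuron must be silent on every correct unmarked group, so (R3) gives

$$\Pr\big(z(A)\ge t^\omega(A)\big)\le CfL^2.\tag{13}$$

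Chebyshev's inequality gives $\Pr(z(A)\ge-1)\ge1/2$. Hence $\Pr(t^\omega(A)\le-1)\le CfL^2$.

Let $\Omega_1$ consist of the $\omega\in\Omega$ with $t^\omega(A)>-1$ for all $A$. Applying Eqs. (11) and (12) with a principal $a\in A'$, we obtain

$$\Pr(\Omega_1^c)\le C\delta,\qquad \mathbf E[1_{\Omega_1}t^\omega(A)^2]\le C.\tag{14}$$

We now use characteristic functions, as in Esseen's treatment of concentration [19]. Fix any $A$, and let $\omega'$ be an independent copy of $\omega$. For $0\le\lambda\le\sqrt\delta$, Eqs. (14) and (9) give

$$1-C\delta\le\mathbf E\cos\big[\lambda(t^\omega(A)-t^{\omega'}(A))\big]=\prod_{j\in H}\big[1-2\pi(A)(1-\pi(A))(1-\cos\lambda w_j)\big].$$

Taking logarithms gives $f\sum_{j\in H}(1-\cos\lambda w_j)\le C\delta$. Average over $\lambda\in[0,\sqrt\delta]$ and use $1-(\sin y)/y\ge\min(y^2,1)/7$. The result is

$$f\sum_{j\in H}\min(w_j^2,1/\delta)\le C.\tag{15}$$

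Since $fk\ge f^{-4}$, the smallest modulus on $H$ is at most $Cf^2$. Thus $\|\tilde w\|_\infty\le Cf^2$. By the Berry–Esseen theorem [19], the distribution function of $z(A)/\sigma_A$ differs from the standard normal one by at most $C\|\tilde w\|_\infty/\sigma_A\le Cf^2\sqrt L$.

Put $\ell_A=(1-L^{-1/2})\sqrt{2L}\,\sigma_A=\sqrt{p(A)}+o(1)$. The normal tail bound gives

$$\Pr(z(A)\ge\ell_A)\ge C^{-1}L^{-1/2}fe^{\sqrt L}-Cf^2\sqrt L\ge fL^3 .$$

Comparison with Eq. (13) yields

$$\Pr\big(t^\omega(A)<\ell_A\big)\le C/L\le C\delta.\tag{16}$$

*Step 3: averaging gives a feasible pair.* Let $H_1=\{j\in H:w_j^2>1/\delta\}$. By Eq. (15), $f|H_1|\le C\delta$. Let $G$ consist of the $\omega\in\Omega_1$ that vanish on $H_1$ and satisfy $t^\omega(A)\ge\ell_A$ for every $A$. Then $\Pr(G^c)\le C\delta$. Put

$$\bar t=\mathbf E[t^\omega\mid G],\qquad \bar Z=\mathbf E[Z^\omega\mid G],\qquad \bar K_{ad}=\bar Z_{ad}/p_d\quad(a,d\text{ principal}).$$

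These quantities are bounded, by Eqs. (12) and (14), and $\bar Z_{ad}=o(1)$ when $p_d=0$. The inequalities (11) and $t^\omega(A)\ge\ell_A$ survive averaging. So every limit point of $(\bar K,\bar t)$, as $(\epsilon,f)\to(0,0)$, satisfies Eqs. (2) and (3).

It remains to check that the limit of $\bar t$ belongs to $\mathcal V$. Define $\hat t^\omega$ by omitting the terms $j\in H_1$ from the last sum in Eq. (9). It agrees with $t^\omega$ on $G$ and has variance at most $C$, by Eq. (15). By the Cauchy–Schwarz inequality,

$$\bar t(A)=\mathbf E\hat t^\omega(A)+O(\sqrt\delta),\qquad \mathbf E\hat t^\omega(A)=\theta(A)-\pi(A)\sum_{j\notin H_1}w_j .$$

For controlled thresholds, this mean is a function of $p(A)$, by our assumption on tasks. For fixed thresholds, it has the form $\theta+g\,\pi(A)/f$. If $p$ is constant on $\mathcal S$, so is the mean. Otherwise boundedness of the mean bounds $\theta$ and $g$, so its limit is affine in $p$.

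Every limit point is therefore feasible, and Eq. (5) gives

$$\langle K^*,\bar K\rangle\ge Q-o(1).\tag{17}$$

*Step 4: the correlation.* We have

$$\tilde w\cdot\chi=\sum_{\mu\text{ marked}}\sum_dK^*_{\tau_i^\mu d}z_d^\mu .$$

At most $C\delta fP$ marked groups are incorrect or have $\tau_H^\mu\notin G$. By Eq. (10) and the Cauchy–Schwarz inequality, they contribute $O(\sqrt\delta fP)$.

For $\omega\in G$ and principal $a$, the class $(a,\omega)$ contains $fPp_a\Pr(\omega)(1+o(1))$ correct groups. Together with Eqs. (12) and (17), this gives

$$\tilde w\cdot\chi=fP\big(\langle K^*,\bar K\rangle+o(1)\big)\ge fP(Q-o(1)).$$

Dividing by $\|\tilde w\|=(2Lf)^{-1/2}$ and by $\|\chi\|=f\sqrt{NP(Q+o(1))}$ gives $\sqrt{2cQ}-o(1)$. By (R4), replacing $\chi$ by $J_i^*$ changes the correlation by $O(\sqrt f)$. ∎

This completes the proofs of Theorems 1 and 2.

### D. OR mixed state

We now solve the program (4) for particular tasks. Regard each row $K_a$ as a vector with the inner product $R\cdot\tilde R=\sum_dp_dR_d\tilde R_d$. Then $h_a(A)=K_a\cdot1_A$, and the cost of $K$ is $\sum_ap_a\|K_a\|^2$.

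We use two observations repeatedly. First, a nonnegative combination of vectors $\phi_l$ that meets constraints $R\cdot\phi_l\ge y_l$ with equality has the least norm among their solutions. Second, suppose that a feasible pair satisfies the second inequality in Eq. (2) strictly. Multiplying $K$ by $1+2\gamma$ and $t$ by $1+\gamma$, for small $\gamma>0$, then shows that the task is separable. This applies to all our constructions.

For $s$ independent views alone, or for their OR state alone, the first observation gives $Q=s$. We next ask for both.

**Theorem 3.** *Let there be $s\ge2$ independent views, and require every view and the OR state to be memories.*

*(a) In either threshold class,*

$$Q=\frac{2s^{3/2}}{1+\sqrt s}<2s .$$

*The capacity is attained at one fixed threshold by the rule of Ref. [4] with*

$$b=b_*=\frac1{1+\sqrt s}$$

*and a uniform inhibition. The threshold tends to $1-b_*$, and $g$ tends to $b_*$, as the load approaches capacity.*

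*(b) For the rule of Ref. [4] with $0\le b<1$, no inhibition, and one nonrandom threshold for all neurons and states, the supremum of the attainable $c$ is*

$$\frac1{2s^2\,[1+(s-1)b^2]} .$$

*Proof.* (a) Row $\nu$ must satisfy $K_{\nu\nu}\ge1$ and $\sum_{\nu'}K_{\nu\nu'}\ge\sqrt s$. The vector $(1-b_*)1_{V_\nu}+b_*1_O$ meets both conditions with equality. Its squared norm is

$$1+(s-1)b_*^2=\frac{2\sqrt s}{1+\sqrt s}.$$

The function $t=1-b_*+b_*p$ equals 1 on the views and $\sqrt s$ on $O$. Since $b_*<1$, the remaining constraints hold strictly. This proves the formula for $Q$. Proposition 1 applies with the same $K$ and with $t$ multiplied by any factor between $\max(b_*,\sqrt{2cQ})$ and 1.

(b) Here $\|K\|^2=s[1+(s-1)b^2]$. If $2cs\|K\|^2<1$, Proposition 1 applies with a constant threshold slightly below 1.

Suppose instead that $2cs\|K\|^2>(1+\gamma)^4$ for some $\gamma>0$. For fixed $f$ and given group $\mu$, the cross-talk $(Wx^\mu(A))_i$ is a sum of independent terms whose fourth moments sum to $O(1/N)$. By Lyapunov's theorem it is asymptotically normal, with variance $(c\|K\|^2p(A)+o(1))/L$.

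If $\theta\ge1+\gamma$, a neuron of a view is switched off with probability close to 1. If $\theta<1+\gamma$, a neuron outside the OR state is switched on by that state with probability much larger than $f$. In either case the expected error per group is at least $fN/2$. The error per group never exceeds $(s+1)N$. So it exceeds $fN/4$ with probability bounded away from zero as $N\to\infty$. ∎

These results settle the coexistence problem of Ref. [4] at the sparse limit. Without inhibition, the cross-correlation terms only reduce the joint capacity, and the rule loses a factor of at least $(s+\sqrt s)/2$. With inhibition and $b=b_*$, no other network does better. The OR states then cost less than a factor of two, however large $s$ is.

### E. Correlated views

Let each neuron belong to the pool of an object with probability $f/r$, where $0<r<1$. Let each view activate each neuron of the pool independently with probability $r$. The views have firing rate $f$, and two of them share a fraction $r$ of their active neurons.

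Every nonempty type $S\subset\{1,\dots,s\}$ is now principal, with $p_S=r^{|S|-1}(1-r)^{s-|S|}$. In particular, the formula (4) covers every "at least $j$ out of $s$" mixed state, all of which were found to have diverging capacity for correlated patterns in Ref. [6]. We evaluate it for the views themselves.

**Theorem 4.** *If each of these views is required to be a memory, then in either threshold class*

$$Q=s\,\mathbf E\,\frac1{1+r\,\mathrm{Bin}(s-1,r)},\qquad K^*_{SS'}=\frac{|S\cap S'|}{1+r(|S|-1)} .$$

*Moreover, $Q<r^{-2}$ for every $s$, and $Q\to r^{-2}$ as $s\to\infty$.*

*Proof.* Row $S$ must satisfy $K_S\cdot1_{V_\nu}\ge1$ for $\nu\in S$. The vectors $1_{V_\nu}$ have unit norm and mutual inner products $r$. Therefore

$$K_S=\frac{\sum_{\nu\in S}1_{V_\nu}}{1+r(|S|-1)}$$

meets these constraints with equality. Its inner product with any other view is $r|S|/(1+r(|S|-1))<1$, so it is feasible with $t=1$.

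Its squared norm is $|S|/(1+r(|S|-1))$. Summing with the weights $p_S$ gives the formula for $Q$. Each squared norm is below $1/r$, and $\sum_Sp_S<1/r$, so $Q<r^{-2}$. Jensen's inequality gives $Q\ge s/(1+r^2(s-1))$, which proves the limit. ∎

The optimal rule is asymmetric. It is the Hebbian sum over views, divided by a factor that grows with the number of views in which the postsynaptic neuron fires.

### F. Transform-invariant recognition

We return to $s\ge2$ independent views and ask that each view lead to the OR state. A *$T$-step scheme* is a separable task, with controlled thresholds, in which $O'=O$ and every $V_\nu$ reaches $O$ within $T$ steps. Its intermediate states may be any sets of types. The types may also be refined by finitely many random tags, including tags on neurons outside $O$. Let $Q_T(s)$ be the infimum of $Q$ over these schemes. Since the OR state alone costs $s$, the ratio $Q_T(s)/s$ is the price of invariance.

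For $0\le x\le y$, put

$$\psi(x,y)=\frac{\sqrt y-\sqrt x}{\sqrt y+\sqrt x},\qquad\psi(0,0)=0 .$$

For $0\le m\le1$, define

$$E_n(m)=\min\Big\{\sum_{l=1}^nm_{l+1}\psi(m_l,m_{l+1}):\ 0\le m_1\le\dots\le m_{n+1}=1,\ m_1\le m\Big\},$$

and put $\kappa_T=1+E_{T-1}(0)$.

**Theorem 5.** *One-step recognition has cost $Q_1(s)=s^2$. For $T\ge2$,*

$$\frac54-\frac1{4s}\le\frac{Q_T(s)}s\le\kappa_T,\qquad \lim_{s\to\infty}\frac{Q_T(s)}s=\kappa_T .$$

*Here $\kappa_2=2$, $\kappa_3\approx1.58$, and $\kappa_T$ decreases to $5/4$.*

We need one geometric lemma. Its weights are those that give the magnitude of a finite subset of the line [23].

**Lemma 2.** *Let $0<m_1<\dots<m_q$, and let $\phi_l$ be unit vectors with $\phi_l\cdot\phi_{l'}\le\sqrt{m_l/m_{l'}}$ for $l<l'$. If $R\cdot\phi_l\ge1$ for all $l$, then*

$$\|R\|^2\ge1+\sum_{l<q}\psi(m_l,m_{l+1}).$$

*If all the bounds on $\phi_l\cdot\phi_{l'}$ are equalities, a nonnegative combination $R$ of the $\phi_l$ attains this value and has $R\cdot\phi_l=1$ for all $l$.*

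*Proof.* Write $\psi_l=\psi(m_l,m_{l+1})$ and $\psi_0=\psi_q=1$. Put $\lambda_l=(\psi_{l-1}+\psi_l)/2$. Since $\sqrt{m_l/m_{l+1}}\,(1+\psi_l)=1-\psi_l$, induction from the two ends gives

$$\sum_{l'<l}\lambda_{l'}\sqrt{m_{l'}/m_l}=\frac{1-\psi_{l-1}}2,\qquad \sum_{l'>l}\lambda_{l'}\sqrt{m_l/m_{l'}}=\frac{1-\psi_l}2 .$$

Thus $R_0=\sum_l\lambda_l\phi_l$ satisfies $R_0\cdot\phi_l\le1$, with equality in the case stated. Put $\Lambda=\sum_l\lambda_l=1+\sum_{l=1}^{q-1}\psi_l$. Then $\|R_0\|^2\le\Lambda\le R\cdot R_0$, and the Cauchy–Schwarz inequality gives $\|R\|^2\ge\Lambda$. In the equality case, take $R=R_0$. ∎

*Proof of Theorem 5.* We first note that

$$y\,\psi(x,y)=\frac{y(y-x)}{(\sqrt x+\sqrt y)^2}\ge\frac{y-x}4 .$$

Hence $E_n(m)\ge(1-m)/4$. Equally spaced points show that $E_n(0)\to1/4$. Repeating points shows that $E_n$ is nonincreasing in $n$, and compactness gives $E_n(m)\to E_n(0)$ as $m\to0$. Direct evaluation gives $\kappa_2=2$ and $\kappa_3=1+\min_{0\le y\le1}[y^2+(1-y)/(1+y)]\approx1.58$.

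*The first step.* The vectors $1_{V_\nu}$ are orthonormal, and $K_a\cdot1_{V_\nu}\ge1$ whenever $a\in V_\nu'$. Bessel's inequality gives

$$Q\ge\sum_\nu p(V_\nu').\tag{18}$$

For $T=1$, the right side is $s^2$. This value is attained by $K\equiv1$ and $t=\sqrt p$.

*The lower bound.* We claim that if a state $A$ with $p(A)<s$ reaches $O$ within $n$ steps, then

$$Q\ge s\,\big[1+E_n(p(A)/s)\big].\tag{19}$$

Along the route from $A$, select the predecessor of the first state whose level is at least $s$. If the selected level exceeds $p(A)$, select the predecessor of the first state with at least that level, and repeat. Each selection is earlier on the route than the preceding one. In reverse order, we obtain states $B_1,\dots,B_q$ with $q\le n$. Put $B_{q+1}=O$ and $m_l=p(B_l)$. Then

$$m_1\le p(A),\qquad m_1<\dots<m_{q+1}=s,\qquad p(B_l')\ge m_{l+1}\quad(l\le q).$$

The vectors $\phi_l=1_{B_l}/\sqrt{m_l}$ satisfy the hypothesis of Lemma 2. A feasible row has $K_a\cdot\phi_l\ge1$ for each $l$ with $a\in B_l'$. Apply the lemma to these indices, if there are any. Each index $l$ other than the last contributes at least $\psi(m_l,m_{l+1})$. The constant 1 pays for the last index, which equals $q+1$ exactly when $a\in O$. Hence

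$$\|K_a\|^2\ge1[a\in O]+\sum_{l\le q}1[a\in B_l']\,\psi(m_l,m_{l+1}).$$

Summing with the weights $p_a$ proves Eq. (19).

Taking $A=V_1$ gives $Q\ge s+(s-1)/4$. Next, let $s>3$ and $Q\le3s$. By Eq. (18), some $V_\nu'$ has level at most 3, and it reaches $O$ within $T-1$ steps. So $Q/s\ge1+E_{T-1}(3/s)$. Since $\kappa_T\le2$, this proves $\liminf_{s\to\infty}Q_T(s)/s\ge\kappa_T$.

*The upper bound.* Choose $0=m_0<m_1<\dots<m_T=s$, with no $m_l$ equal to 1. Give each neuron of $O$ an independent tag $l$ with probability $(m_l-m_{l-1})/s$. Let $A_l$ consist of the types with tag at most $l$, so that $p(A_l)=m_l$. We use the route

$$V_\nu\to A_1\to A_2\to\dots\to A_T=O$$

and the threshold $t=\sqrt p$. Put $\phi_l=1_{A_l}/\sqrt{m_l}$. These sets are nested, so the equality case of Lemma 2 applies.

For tag $l\ge2$, take as row the vector $R_l$ that the lemma gives for $\phi_{l-1},\dots,\phi_T$. Then

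$$R_l\cdot\phi_j=1\quad(j\ge l-1),\qquad R_l\cdot\phi_j=\sqrt{m_j/m_{l-1}}<1\quad(j<l-1).$$

By symmetry among the views, $R_l\cdot1_{V_\nu}=s^{-1}R_l\cdot1_O=s^{-1/2}<1$. These are exactly the required constraints.

For tag 1, take $R_2+1_O$. This row reaches the threshold for every input in the task, as required, and has squared norm at most $2(T+s)$. The total cost is at most

$$2(T+s)m_1+s+\sum_{l=1}^{T-1}m_{l+1}\psi(m_l,m_{l+1}).$$

Letting $(m_1,\dots,m_T)/s$ approach a minimizer for $E_{T-1}(0)$ gives $Q_T(s)\le\kappa_Ts$. ∎

This network first collapses any view onto a small common seed and then grows the OR state from it.

A constant price is also possible with one fixed threshold. Use the route $V_\nu\to V_1\to O$ for $\nu\ne1$, with $t=1-b_*+b_*p$. Take row 1 to be $(1,\dots,1)$ and every other row to be $(1,b_*,\dots,b_*)$. Each row is minimal, by the argument of Theorem 3, and the cost is $Q=3s-2\sqrt s$. Thus a second step, through a canonical view, already reduces the price from $s$ to less than 3.

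## IV. Conclusion

We determined the optimal capacity for every finite separable task whose states have firing rates of order $f$, with independent groups, at the sparse limit. A quadratic program gives both the capacity and a one-shot learning rule that attains it. Every network near capacity is close to that rule in the sense of Theorem 2.

For the model of Kimoto and Okada, the optimal network for coexistence is their own rule with $b=1/(1+\sqrt s)$ and uniform inhibition. For correlated views, the cost stays bounded as the number of views grows. For transform-invariant recognition, additional steps remove almost all of the factor $s$ that one-step recognition must pay.

Three limitations remain. The formula gives only the leading order, and convergence in $f$ is known to be slow even for unstructured patterns [10]. The structural rules leave a vanishing fraction of errors, so we do not claim that the same load is attainable with none. Finally, the lower bound in Theorem 5 allows arbitrary couplings, but for $T\ge2$ it concerns routes through states defined by types. For unrestricted intermediate states we have proved only that the price is at least 1. Whether such states can beat $5/4$ in a bounded number of steps is open.
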